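# Spectral Collapse in SCORE and the Only Radial Kernel That Avoids It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second stage of SCORE fits a spectrum of fixed total mass by minimizing a kernel score. We ask whether this fit can be singular when the data are not, and which kernels prevent it. In every dimension $d\ge5$, among radial kernels that are proper on centered distributions in all dimensions, there is essentially one: the thin-plate kernel $\|z\|^2\log\|z\|^2$. For every other kernel and every large sample size, some nonsingular Gaussian in the model is fitted by a singular one with probability at least $\frac12-o(1)$. For Gaussian kernels in high dimension, a small scale error can set most of the spectrum to zero even with infinite data. The thin-plate score is convex and Lipschitz, recovers the spectrum of every elliptical law with circulant shape, and needs no moments. From $M$ Gaussian samples it attains Kullback–Leibler error $\mathcal O(d/M)$, with no dependence on the condition number.

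## 1 INTRODUCTION

Bülte et al. [1] introduced SCORE, which learns a Gaussian predictive distribution in two stages. The first stage fits the marginals. The second freezes them and fits a circulant correlation with a Gaussian kernel score, averaged over a ladder of bandwidths. The loss has bounded gradients, and the authors prove a PAC bound in maximum mean discrepancy (MMD).

MMD barely sees small eigenvalues. In the experiments of [1], SCORE has the best average rank, yet its test log score per coordinate exceeds $10^3$ on NYU, $10^4$ on Electricity and $10^7$ on one ETTm2 task. The explanation offered there is that a bounded score gives no incentive to keep the covariance well conditioned. We show that more is true: the *exact minimizer* can be singular. Freezing the marginals fixes the trace, and the multiplier of this constraint acts as a threshold on the spectrum.

This raises a question: *is there a bandwidth ladder, or any radial kernel, for which the second stage never collapses?*

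**Contributions.**

*1.* We prove that every radial kernel score but one collapses on well-specified Gaussian data, and we derive a water-filling formula for Gaussian ladders.

*2.* We show that the exception is the uniform average of Gaussian kernel scores over all squared bandwidths, which is the thin-plate score. Three natural requirements on the second stage each single it out.

*3.* We prove that the thin-plate fit estimates every eigenvalue to small *relative* error, with universal constants. This gives a PAC bound in Kullback–Leibler (KL) divergence and total variation (TV), which the Gaussian kernel score cannot satisfy.

## 2 BACKGROUND

### 2.1 The second stage

We fix an input and a first stage, and write $Y\in\mathbb R^d$ for the standardized residual. Let $F$ be the unitary DFT and $w_k(y)=|(Fy)_k|^2$, $k=0,\dots,d-1$, the periodogram. For a vector with $s_k=s_{d-k}$, put $R_s=F^*\operatorname{diag}(s)F$. The admissible spectra are

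$$\Theta=\Big\{s\ge0:\ \textstyle\sum_ks_k=d,\ s_k=s_{d-k}\Big\},$$

and $\Theta_+$ denotes those with all entries positive.

### 2.2 Radial kernel scores

Up to a term that depends only on $y$, the score [2] of the kernel $\phi(\|z-z'\|^2)$ is

$$\ell_\phi(s;y)=\tfrac12\mathbb E\,\phi(\|X-X'\|^2)-\mathbb E\,\phi(\|X-y\|^2),\qquad X,X'\overset{\text{iid}}\sim\mathcal N(0,R_s).$$

We call $\phi$ *admissible* if it is continuous on $[0,\infty)$ and

$$\phi''(x)=\int_{[0,\infty)}e^{-tx}\,\nu(dt),\qquad x>0,$$

for a nonzero measure $\nu$. Continuity at zero amounts to $\int(1+t)^{-2}\nu(dt)<\infty$. By [3, 4], these are the non-affine continuous profiles that are conditionally positive definite of order two in every dimension. Equivalently, their scores are proper on finitely supported centered laws in every dimension. They include Gaussian kernels, bandwidth ladders and the energy score.

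We call $\phi$ *thin-plate* if $\phi(x)=c\,x\log x$ plus an affine function, with $c>0$. For $c=1$ the measure $\nu$ is Lebesgue measure. The kernel $e^{-tx}$ then has weight $t^{-2}dt$, which is uniform in the squared bandwidth $\gamma^2=1/t$.

A *fit* to a law $Q$ is a minimizer $\hat s\in\Theta$ of $\mathbb E_Q[\ell_\phi(s;Y)-\ell_\phi(\mathbf 1;Y)]$. An *empirical fit* is a fit to the empirical law of $M$ samples. A fit is *singular* if it lies outside $\Theta_+$.

## 3 METHODOLOGY

### 3.1 Spectral Collapse

Collapse requires neither misspecification nor first-stage error.

**Theorem 3.1 (Collapse).** *Let $d\ge5$ and let $\phi$ be admissible but not thin-plate. There is $\sigma>0$ with the following property. Let $q=q^{(M)}\in\Theta_+$ satisfy $q_1=\dots=q_{d-1}$ and $\sqrt M\,q_0\to c\in[0,\infty)$. For $M$ independent samples from $\mathcal N(0,R_q)$,*

$$\liminf_{M\to\infty}\ \mathbb P(\text{every empirical fit is singular})\ \ge\ \Phi(-c/\sigma),$$

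*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix B.1. A singular fit has TV distance one from the target and infinite log score. Making this event unlikely thus takes at least order $\lambda_{\min}(R_q)^{-2}$ samples.

Now let the scale of the residual be wrong, or vary between observations. Consider a ladder $\phi(x)=\sum_ic_ie^{-x/(f_id)}$ with finitely many fixed $c_i,f_i>0$, and put $\psi(x)=\sum_ic_if_i^{-2}e^{-x/f_i}$.

**Proposition 3.2 (Water-filling).** *Let $Y=\sqrt V\,Y_0$, where $Y_0\sim\mathcal N(0,R_q)$, $q\in\Theta$ and $\max_kq_k\le B$. Let $V>0$ be bounded and independent of $Y_0$, with $\mathbb E\,e^{(1-V)/f_i}<2(f_i+2)/(f_i+4)$ for all $i$. Put*

$$\alpha=\frac{\mathbb E[V\psi(1+V)]}{2\psi(2)-\mathbb E\,\psi(1+V)}.$$

*For large $d$, every fit satisfies $\hat s_k=(\alpha q_k-\lambda)_++\mathcal O(1/d)$ for some $\lambda\in\mathbb R$, and*

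$$\hat s_k=0\qquad\text{whenever}\qquad q_k<1-1/\alpha-C/d.$$

*The constants depend only on the ladder, $B$ and the law of $V$.*

Appendix B.2 contains the proof. With $h(x)=x\psi(x)$, we have $\alpha>1$ exactly when $\mathbb E\,h(1+V)>h(2)$. This suggests making $x\phi''(x)$ constant, which is the thin-plate condition.

### 3.2 The Thin-Plate Score

In this subsection $\phi(x)=x\log x$. For $X\sim\mathcal N(0,R_s)$, define the probability vector

$$\kappa_k(s;y)=\mathbb E\,\frac{w_k(X-y)}{\|X-y\|^2}.$$

**Proposition 3.3 (Thin-plate score).**

*(i) Along $\Theta$, the gradient of $\ell_\phi(\cdot;y)$ is $2[\kappa(s;0)-\kappa(s;y)]$. The loss is $4$-Lipschitz in $\|\cdot\|_\infty$ for all $y$ and $d$, and strictly convex for $y\ne0$.*

*(ii) Every law $Q\neq\delta_0$ has a unique fit, characterized by*

$$\mathbb E_Q\,\kappa(\hat s;Y)=\kappa(\hat s;0).\tag{1}$$

*Moreover, $\hat s_k>0$ whenever $Q(w_k(Y)>0)>0$.*

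*(iii) If $Y=R_q^{1/2}S$ with $q\in\Theta$ and $S$ spherically symmetric, and $Y$ is not almost surely zero, then $\hat s=q$.*

We prove this in Appendix C.1. The gradient is a difference of probability vectors, which forces the multiplier of the trace constraint to vanish. One draw of $X$ gives a bounded, unbiased estimate of the gradient at cost $\mathcal O(d\log d)$.

**Theorem 3.4 (PAC in KL divergence).** *There is a universal constant $C$ with the following property. Let $q\in\Theta_+$, $v\in[\frac12,2]$, $\delta\in(0,\frac12)$ and $M\ge C\log(d/\delta)$. Given $M$ independent samples from $\mathcal N(0,vR_q)$, with probability at least $1-\delta$ the empirical fit satisfies*

$$\max_k\Big|\frac{\hat s_k}{q_k}-1\Big|\le C\sqrt{\frac{\log(d/\delta)}M},\qquad \mathrm{KL}\big(\mathcal N(0,R_q)\,\|\,\mathcal N(0,R_{\hat s})\big)\le\frac{Cd\log(1/\delta)}M.$$

The proof is in Appendix D. The order $d/M$ is the parametric one, since the model has $\lfloor d/2\rfloor$ free parameters. It is reached although the loss stays bounded as an eigenvalue tends to zero.

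The next result covers nonstationary, heavy-tailed and badly standardized residuals, as well as empirical laws. It requires only that no single frequency dominates.

**Theorem 3.5 (Arbitrary residuals).** *For a law $Q\ne\delta_0$, let $\bar s\in\Theta$ be proportional to $\mathbb E_Q[w(Y)/(d+\|Y\|^2)]$, and put $\eta=\max_k\bar s_k/d$. If $\eta<1/25$, then*

$$e^{-30\eta}\,\bar s_k\le\hat s_k\le e^{30\eta}\,\bar s_k\qquad\text{for all }k.$$

See Appendix C.2 for the proof.

### 3.3 Characterization

**Theorem 3.6 (Uniqueness of the thin-plate score).** *For $d\ge5$ and admissible $\phi$, the following are equivalent.*

*(a) $\phi$ is thin-plate.*

*(b) No empirical fit is singular unless some frequency is absent from every sample.*

*(c) For samples from $\mathcal N(0,R_q)$, some choice of empirical fits satisfies*
$$\sup_{q\in\Theta_+}\mathbb E\,\mathrm{TV}\big(\mathcal N(0,R_q),\mathcal N(0,R_{\hat s})\big)\to0\qquad(M\to\infty).$$

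*(d) For all $q\in\Theta_+$ and $v\in[\frac12,2]$, the spectrum $q$ is a fit to $\mathcal N(0,vR_q)$.*

The proof is in Appendix E.

## 4 EXAMPLES

**A five percent scale error.** Take $\gamma^2=4d$, the bandwidth analyzed in [1], and $V\equiv1.1$. Then $\alpha=1.1/(2e^{0.025}-1)$ and $1-1/\alpha>0.0448$. Let $q$ be the normalized circulant AR(1) spectrum with coefficient $0.99$, which tends to $0.0199/(1.9801-1.98\cos\omega)$. By Proposition 3.2, for large $d$ at least 78% of the frequencies receive variance exactly zero.

**An exact first stage.** Take the ladder used in [1], with $f\in\{\frac14,\frac12,1,2,5\}$ and $c_i=1$. The expected CRPS of $\mathcal N(0,\sigma^2)$ at a marginal of $\sqrt V\,Y_0$ is $\sqrt{2/\pi}\,\mathbb E\sqrt{\sigma^2+V}-\sigma/\sqrt\pi$. After an exact first stage the minimizer is $\sigma=1$, so $W=(1+V)^{-1/2}$ has mean $2^{-1/2}$. At this point the second derivative of $W\mapsto h(W^{-2})$ is

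$$8\sum_ff^{-2}e^{-2/f}\,(4/f-1)(2/f-3)\approx2.7>0.$$

By Jensen's inequality, $\alpha>1$ for every nonconstant $V$ supported close enough to one. The whole two-stage procedure can therefore collapse with infinite data, on stationary targets arbitrarily close to Gaussian.

## 5 RELATED WORK

Minimum MMD estimators have finite-sample guarantees in MMD itself [1, 5, 6] and are asymptotically normal at fixed interior parameters [5]. Alon et al. [7] study their population landscape for rank-one Gaussian models. These results do not give KL or TV guarantees that are uniform in the condition number. The limit in Theorem 3.1 follows the classical pattern for parameters near a boundary [8, 9]. Our part is to determine exactly when its variance vanishes.

The thin-plate kernel comes from spline theory [10]. Hanebeck [11] obtained $x\log x$ by integrating Gaussian kernels over their widths and used it to compare point sets with equal means. We know of no earlier proof of its convexity in a Gaussian covariance, or of the characterization above.

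The vector $\kappa(s;0)$ consists of the eigenvalues of the spatial sign covariance matrix. Dürre, Tyler and Vogel [12] gave the integral formula for it that we use, proved that it determines $s$, and proposed inverting it to estimate shape. Lemma D.1 strengthens their injectivity to a dimension-free stability bound. Tyler's estimator [13] also recovers elliptical shape without moments. Its objective is neither convex nor Lipschitz in the shape matrix, which has led to convex relaxations for structured models [14].

## 6 CONCLUSION

The choice of kernel decides whether the second stage of SCORE can produce a singular prediction. The thin-plate score is the only admissible choice that rules this out. It keeps the bounded gradients and FFT cost that motivate the method.

**Limitations and future work.** Our results concern exact minimizers at a fixed input. Networks that share parameters across inputs need a separate analysis, and a softmax with a floor can only approach the singular fits. Theorem 3.4 assumes a correct mean and marginal variances that are correct up to a common factor. We have run no experiments. We also do not claim that collapse explains every large log score in [1], where some diagonal baselines fail too.

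# Appendix

## A Loss gradients

Put

$$\beta_t(s)=\prod_k(1+2ts_k)^{-1/2},\qquad\varrho_t(s;y)=\sum_k\frac{t\,w_k(y)}{1+2ts_k}.$$

Completing the square gives $\mathbb E\,e^{-t\|X-y\|^2}=\beta_te^{-\varrho_t}$ and

$$m_{k,t}(s;y):=\mathbb E\big[w_k(X-y)e^{-t\|X-y\|^2}\big]=\beta_te^{-\varrho_t}\Big[\frac{s_k}{1+2ts_k}+\frac{w_k(y)}{(1+2ts_k)^2}\Big].\tag{2}$$

A *direction* is a vector $u$ with $u_k=u_{d-k}$ and $\sum_ku_k=0$. The loss of the profile $e^{-tx}$ is $\ell_t=\frac12\beta_t(2s)-\beta_t(s)e^{-\varrho_t}$. Differentiating and dropping terms common to all $k$,

$$\partial_u\ell_t=2t^2\sum_ku_k\,[m_{k,t}(2s;0)-m_{k,t}(s;y)].$$

Up to an affine function, an admissible $\phi$ is the $\nu$-integral of $t^{-2}(e^{-tx}-1+tx\mathbf 1_{t\le1})$, read as $x^2/2$ at $t=0$. In particular $|\phi(x)|\le C(1+x^2)$. Affine profiles contribute terms free of $s$, and $x^2/2$ contributes $\|s\|^2-2\langle s,w(y)\rangle$. Fubini's theorem along segments gives

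$$\partial_u\ell_\phi=2\langle u,G\rangle,\qquad G_k(s;y)=\int[m_{k,t}(2s;0)-m_{k,t}(s;y)]\,\nu(dt).\tag{3}$$

This holds on any convex part of $\Theta$ where the integrals of both terms are bounded and continuous. Since $G_k=G_{d-k}$, the optimality conditions are those of the simplex. For some $\lambda_0$,

$$\mathbb E\,G_k(\hat s;Y)\ge\lambda_0\ \text{ for all }k,\qquad\text{with equality if }\hat s_k>0.\tag{4}$$

Finally, for $z\sim\mathcal N(0,I)$, the identity $e^{-t\|x\|^2}=\mathbb E\,e^{i\sqrt{2t}\,z^\top x}$ gives

$$\ell_t(s;y)=\mathbb E_z\Big[\tfrac12e^{-2tz^\top R_sz}-e^{-tz^\top R_sz}\cos(\sqrt{2t}\,z^\top y)\Big].\tag{5}$$

## B Spectral collapse

### B.1 Proof of Theorem 3.1

Let $s^\circ=(0,\frac d{d-1},\dots,\frac d{d-1})$ and $u^\circ=\mathbf 1-s^\circ$. The range of $R_{s^\circ}$ is $\mathbf 1^\perp$.

*Step 1: regularity.* On $\mathcal U=\{s\in\Theta:s_k\ge\frac12\text{ for }k\ne0\}$ we have $\beta_t\le(1+t)^{-2}$, because $d\ge5$. This bound is $\nu$-integrable.

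Let $b_k$ be the bracket in (2). Then

$$tb_k\le\tfrac12+\varrho_t,\qquad|\partial_kb_k|\le1+4\varrho_t,\qquad|\partial_j\log(\beta_te^{-\varrho_t})|\le t(1+2\varrho_t).$$

Hence $|\partial_jm_{k,t}|\le C\beta_t$. Also $m_{k,t}\le C(1+\|y\|^2)\beta_t$. So $\ell_\phi$ is twice differentiable along $\mathcal U$. Its gradient and Hessian are jointly continuous in $(s,y)$, and are bounded by $C(1+\|y\|^2)$ and $C$, respectively.

*Step 2: the limiting risk.* Let $L$ be the risk under $\mathcal N(0,R_{s^\circ})$. By (5),

$$L(s)-L(s^\circ)=\tfrac12\int t^{-2}\,\mathbb E_z\big(e^{-tz^\top R_sz}-e^{-tz^\top R_{s^\circ}z}\big)^2\nu(dt),$$

with the integrand extended continuously to $t=0$. Thus $s^\circ$ is the unique minimizer. The Hessian there is the positive definite form

$$H(u,u')=\int\mathbb E_z\big[(z^\top R_uz)(z^\top R_{u'}z)\,e^{-2tz^\top R_{s^\circ}z}\big]\nu(dt).$$

Both $R_{u^\circ}$ and $R_{s^\circ}$ are invariant under rotations of $\mathbf 1^\perp$. So $H(u^\circ,u)$ depends on $u$ only through $u_0$ and $\sum_{k\ne0}u_k=-u_0$. Hence $H(u^\circ,u)=Ju_0$, with $J=H(u^\circ,u^\circ)>0$.

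*Step 3: the noise.* Put $\chi(y)=\partial_{u^\circ}\ell_\phi(s^\circ;y)$ and $h_\phi(x)=x\phi''(x)$. For $y\in\mathbf 1^\perp$ we have $G_0(s^\circ;y)=0$. Summing (3) over the other frequencies gives

$$\chi(y)=\frac2{d-1}\Big[\mathbb E\,h_\phi(\|X-y\|^2)-\mathbb E\,h_\phi(\|X-X'\|^2)\Big],\tag{6}$$

with $X,X'\sim\mathcal N(0,R_{s^\circ})$. Under this law $\chi$ has mean zero.

Suppose that $\chi\equiv0$ on $\mathbf 1^\perp$. The Gaussian location family on $\mathbf 1^\perp$ is complete, so $h_\phi$ is constant, and $\phi$ is thin-plate. This is excluded. Since $\chi$ is continuous, $\sigma^2:=\operatorname{Var}\chi(X)/J^2$ is positive.

*Step 4: conclusion.* Write the samples as $R_q^{1/2}Z_i$ with standard normal $Z_i$, and let $L_M$ be the empirical risk. The uniform law of large numbers over the compact set of pairs $(s,q)$ applies to the loss, and on $\mathcal U$ to its Hessian. Thus all empirical fits converge to $s^\circ$, and the Hessian of $L_M$ converges to $H$ on shrinking neighborhoods of $s^\circ$.

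The gradient $\nabla L_M(q)$ is centered, because $X-Y$ and $X-X'$ have the same law at $s=q$. Its summands converge in $L^2$ as $q\to s^\circ$. Therefore $\nabla L_M(q)=\mathcal O_P(M^{-1/2})$ and

$$\xi_M:=\sqrt M\,\partial_{u^\circ}L_M(q)/J\ \Rightarrow\ \mathcal N(0,\sigma^2).$$

On the event that some fit $\hat s$ is nonsingular, the gradient vanishes at $\hat s$. Hence

$$0=\nabla L_M(q)+(H+o_P(1))(\hat s-q).$$

This first gives $\hat s-q=\mathcal O_P(M^{-1/2})$. Pairing with $u^\circ$ then gives

$$0<\sqrt M\,\hat s_0=c-\xi_M+o_P(1).$$

So the event has probability at most $\Phi(c/\sigma)+o(1)$. ∎

### B.2 Proof of Proposition 3.2

Put $t_i=1/(f_id)$, $\rho_i=\mathbb E\,e^{(1-V)/f_i}$ and $\theta_i=2(f_i+2)/(f_i+4)\in(1,2)$. With $g(a)=a-\log(1+a)$ and $x_i(s)=\frac12\sum_kg(2t_is_k)$,

$$\beta_{t_i}(s)=\exp\big(-t_i\textstyle\sum_ks_k+x_i(s)\big).$$

*Step 1: the fit is spread out.* Since $0\le g(a+b)-g(a)\le b(a+b)$, we have $x_i(s+Vq)=x_i(s)+\mathcal O(1/d)$ uniformly on $\Theta$. Up to a constant, the risk is therefore

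$$\sum_ic_i\big[\tfrac12\beta_{t_i}(2s)-\mathbb E\,\beta_{t_i}(s+Vq)\big]=\sum_ic_ie^{-2/f_i}\big[\tfrac12e^{x_i(2s)}-\rho_ie^{x_i(s)}\big]+\mathcal O(1/d).$$

For $a\le2/f_i$, the ratio of the derivatives of $g(2a)$ and $g(a)$ is $4(1+a)/(1+2a)\ge2\theta_i$. So $x_i(2s)\ge2\theta_ix_i(s)$, and the last bracket is at least $\frac12-\rho_i+(\theta_i-\rho_i)x_i(s)$.

At $s=\mathbf 1$ the bracket equals $\frac12-\rho_i+\mathcal O(1/d)$. As $\rho_i<\theta_i$, every fit has $x_i(\hat s)=\mathcal O(1/d)$. This means that $\sum_k\hat s_k^2=\mathcal O(d)$.

*Step 2: optimality.* By Step 1, both $x_i(2\hat s)$ and $x_i(\hat s+Vq)$ are $\mathcal O(1/d)$. Then (2) and (3) give

$$d^2\,\mathbb E\,G_k(\hat s;Y)=A\,(\hat s_k-\alpha q_k+\varepsilon_k),\qquad|\varepsilon_k|\le C(1+\hat s_k)^2/d,$$

where $A=\sum_ic_if_i^{-2}e^{-2/f_i}(2-\rho_i)>0$ is the denominator of $\alpha$. By (4), there is $\lambda$ with

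$$\hat s_k=(\alpha q_k-\lambda-\varepsilon_k)_+.$$

Averaging $\hat s_k\ge\alpha q_k-\lambda-\varepsilon_k$ over $k$ gives $\lambda\ge\alpha-1-\mathcal O(1/d)$. Since $\hat s_k=\mathcal O(\sqrt d)$, we have $|\varepsilon_k|\le C(1+\hat s_k)/\sqrt d$, and the last display forces $\hat s_k=\mathcal O(1)$. Thus $\varepsilon_k=\mathcal O(1/d)$, and both claims follow. ∎

## C The thin-plate score

### C.1 Proof of Proposition 3.3

*(i)* By Tonelli's theorem,

$$\kappa_k(s;y)=\int_0^\infty m_{k,t}(s;y)\,dt.\tag{7}$$

This function is bounded, and it is continuous on all of $\Theta$ by bounded convergence. Since $\kappa(2s;0)=\kappa(s;0)$, formula (3) gives the gradient. Its $\ell_1$-norm is at most $4$.

For convexity, let $s$ be an interior point of a segment in $\Theta$ with direction $u\ne0$. Put $a=z^\top R_sz$ and $b=z^\top R_uz$. Then $|b|\le Ca$ locally along the segment, which justifies differentiating under the integral. By (5),

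$$\partial_u^2\ell_\phi=\mathbb E_z\Big[b^2\int_0^\infty\big(2e^{-2ta}-e^{-ta}\cos(\sqrt{2t}\,z^\top y)\big)dt\Big].$$

Both $2e^{-2ta}$ and $e^{-ta}$ integrate to $1/a$. Hence

$$\partial_u^2\ell_\phi=\mathbb E_z\Big[b^2\int_0^\infty e^{-ta}\big(1-\cos(\sqrt{2t}\,z^\top y)\big)dt\Big],$$

which is positive for $y\ne0$ and zero for $y=0$.

*(ii)* By (i), the risk is finite, continuously differentiable and strictly convex. So the fit is unique, and (1) is sufficient.

For necessity, put $\bar G=\kappa(\hat s;0)-\mathbb E\,\kappa(\hat s;Y)$. Its entries sum to zero, so $\lambda_0\le0$ in (4). On the support of $\hat s$, we have $\bar G_k=\lambda_0\le0$. Off the support, $\bar G_k=-\mathbb E\,\kappa_k(\hat s;Y)\le0$. Hence $\bar G=0$.

If $\hat s_k=0$, then (1) gives $\mathbb E\,\kappa_k(\hat s;Y)=0$. By (2) and (7), $w_k(Y)=0$ almost surely.

*(iii)* At $s=q$, write $X=R_q^{1/2}Z$ with $Z$ standard normal. Then $X-Y=R_q^{1/2}(Z-S)$. The vector $Z-S$ is spherically symmetric and almost surely nonzero, so its direction is uniform, like that of $Z$. Thus (1) holds at $q$. ∎

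### C.2 Proof of Theorem 3.5

Since $\kappa(cs;\sqrt c\,y)=\kappa(s;y)$, we may replace $\hat s$ by $p=\hat s/d$ and $Y$ by $Y/\sqrt d$. Put

$$N=\|Y\|^2,\qquad U_k=\mathbb E\frac{w_k}{1+N},\qquad U=\mathbb E\frac N{1+N},\qquad b=\max_kp_k.$$

Then $\bar s_k/d=U_k/U$. By (2) and (7), equation (1) reads $p_kA_k=B_k$, where

$$A_k=\int_0^\infty\frac{\beta_t\,\mathbb E(1-e^{-\varrho_t})}{1+2tp_k}\,dt,\qquad B_k=\int_0^\infty\frac{\beta_t\,\mathbb E[w_ke^{-\varrho_t}]}{(1+2tp_k)^2}\,dt.$$

Let $t'=t/(1+2bt)$, so that $dt=(1+2bt)^2dt'$. We have $t'N\le\varrho_t\le tN$. Concavity gives

$$e^{-t}\le\beta_t\le(1+2bt)^{-1/(2b)}=(1-2bt')^{1/(2b)},\qquad1-e^{-tN}\le(1+2bt)(1-e^{-t'N}).$$

Using $1+2bt\le e^{2bt}$, we obtain

$$A_k\ge\int_0^\infty e^{-(1+4b)t}\,\mathbb E(1-e^{-tN})\,dt\ge\frac U{(1+4b)^2},\qquad B_k\ge\int_0^\infty e^{-(1+4b)t}\,\mathbb E[w_ke^{-tN}]\,dt\ge\frac{U_k}{1+4b}.$$

At an index with $p_k=b$, changing variables gives $B_k\le\int_0^\infty e^{-t'}\mathbb E[w_ke^{-t'N}]\,dt'=U_k$. Hence $b/(1+4b)^2\le\eta<1/25$. The left side is at least $1/25$ on $[\frac1{16},1]$, so $b<\frac1{16}$ and $b\le\frac{25}{16}\eta$.

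For $j\le3$ we now have $\beta_t(1+2bt)^j\le e^{-(1-2jb)t'}$. Changing variables, with $j=3$ and $j=2$ respectively, gives

$$A_k\le\frac U{(1-6b)^2},\qquad B_k\le\frac{U_k}{1-4b}.$$

Altogether,

$$\frac{(1-6b)^2}{1+4b}\cdot\frac{U_k}U\le p_k\le\frac{(1+4b)^2}{1-4b}\cdot\frac{U_k}U.$$

For $b\le\frac1{16}$, both factors have logarithm at most $19.1\,b\le30\eta$ in absolute value. ∎

## D PAC Learnability

As in Appendix C.2, we rescale so that spectra have total mass one. Throughout this section, $C$ denotes a universal constant and $\operatorname{osc}x=\max_kx_k-\min_kx_k$.

### D.1 Stability of the estimating equation

For $p\in(0,\infty)^d$, put

$$K_k(p)=p_k\int_0^\infty\frac{\beta_t(p)}{1+2tp_k}\,dt.$$

This is homogeneous of degree zero, and it equals $\kappa_k(p;0)$ for symmetric $p$. Let $\pi_k^p$ be the probability measure with density proportional to the integrand, and put

$$P_{kj}(p)=(1+2\delta_{kj})\int\frac{tp_j}{1+2tp_j}\,\pi^p_k(dt).$$

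**Lemma D.1 (Stability).**

*(i) $\partial\log K_k/\partial\log p_j=\delta_{kj}-P_{kj}$, and $P$ is a stochastic matrix.*

*(ii) $P_{kj}(p)\ge p_j/(20\sum_lp_l)$.*

*(iii) For each $q\in(0,\infty)^d$ there is a probability vector $\omega$ such that, whenever $q/4\le p\le4q$, we have $P_{kj}(p)\le C\omega_j$ and $K_k(p)/K_k(q)\in[\frac1{16},16]$.*

*Proof.* For (i), differentiate under the integral. Homogeneity gives the row sums.

For (ii), assume $\sum_lp_l=1$. The unnormalized density of $\pi_k^p$ lies between $e^{-3t}$ and $1$, so $\pi_k^p([\frac13,\infty))\ge1/(1+e)$. On this set $tp_j/(1+2tp_j)\ge p_j/5$, and $5(1+e)<20$.

For (iii), the integrals

$$\int_0^\infty\frac{\beta_t}{1+2tp_k}\,dt,\qquad\int_0^\infty\frac{t\beta_t}{(1+2tp_k)(1+2tp_j)}\,dt$$

decrease in every coordinate of $p$ and are homogeneous of degrees $-1$ and $-2$. This gives the bound on $K$, and also $P(p)\le256\,P(q)$.

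Let $k_0$ minimize $q_k$. The density ratio $d\pi^q_{k_0}/d\pi^q_k$ is nondecreasing in $t$, and so is $tq_j/(1+2tq_j)$. Hence $P_{kj}(q)\le3P_{k_0j}(q)$. Take $\omega_j=P_{k_0j}(q)$. ∎

### D.2 Proof of Theorem 3.4

Let $\mathcal B$ be the set of symmetric probability vectors with $q/2\le p\le2q$. Write $\hat{\mathbb E}$ for the sample average, and put

$$\Delta_k=\sup_{p\in\mathcal B}\frac{|(\hat{\mathbb E}-\mathbb E)\,\kappa_k(p;Y)|}{K_k(q)}.$$

*Step 1: residuals control relative errors.* For $p\in\mathcal B$, put

$$r_k=p_k/q_k,\qquad x_k=\log(1+v/r_k),\qquad\varepsilon=\log K(p+vq)-\log K(p).$$

The path with coordinates $p_ke^{\tau x_k}$, $\tau\in[0,1]$, joins $p$ to $p+vq$ within $[q/4,4q]$. By Lemma D.1(i), $x=\varepsilon+\bar Px$, where $\bar P$ is the average of $P$ along the path.

By Lemma D.1(ii), all rows of $\bar P$ dominate one vector of mass $1/20$. So $\bar P$ contracts oscillations by the factor $19/20$. From $\bar Px=\bar P\varepsilon+\bar P(\bar Px)$ and Lemma D.1(iii),

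$$\operatorname{osc}(\bar Px)\le20\operatorname{osc}(\bar P\varepsilon)\le C\langle\omega,|\varepsilon|\rangle.$$

On $[\frac12,2]$, the map $r\mapsto\log(1+v/r)$ has derivative at least $1/10$ in absolute value. Since $\sum_lq_lr_l=1$,

$$|r_k-1|\le10\sum_lq_l|x_k-x_l|\le C\big(|\varepsilon_k|+\langle q+\omega,|\varepsilon|\rangle\big).\tag{8}$$

*Step 2: uniform deviations.* Each variable $\xi_j=w_j(Y)/(vq_j)$ is either $\chi_1^2$ or standard exponential. For $p\in\mathcal B$ we have $p_k,vq_k\le2q_k$ and

$$\frac{\beta_t(p)}{1+2tp_k}\le\frac{\beta_{t/2}(q)}{1+tq_k},\qquad\varrho_t=\langle a,\xi\rangle\ \text{ with }\ 0\le a_j\le\frac{2tq_j}{1+tq_j}.$$

Insert these bounds into (2) and (7), and substitute $2t$ for $t$. This gives $\kappa_k(p;Y)/K_k(q)\le4(1+\xi_k)$ and

$$\Delta_k\le4\int[W_1(t)+W_{\xi_k}(t)]\,\pi_k^q(dt),\qquad W_\zeta(t)=\sup_{0\le a\le\bar a(t)}\big|(\hat{\mathbb E}-\mathbb E)\,\zeta e^{-\langle a,\xi\rangle}\big|,$$

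where $\bar a_j(t)=4tq_j/(1+2tq_j)$.

We use the contraction principle [15, Theorem 4.12]: applying $1$-Lipschitz maps that vanish at zero to the coordinates increases $\mathbb E\sup|\sum_i\sigma_iu_i|$ by at most a factor two, where the $\sigma_i$ are independent random signs. The maps $u\mapsto\zeta_i(e^{-u_+/\zeta_i}-1)$ qualify. After symmetrization, we apply them at $u_i=\zeta_i\langle a,\xi_i\rangle$ and obtain

$$\mathbb E\,W_\zeta(t)\le\mathbb E|(\hat{\mathbb E}-\mathbb E)\zeta|+4\sum_j\bar a_j(t)\,\mathbb E\Big|\frac1M\sum_i\sigma_i\zeta_i\xi_{ij}\Big|\le\frac{C\big(1+\sum_j\bar a_j(t)\big)}{\sqrt M}.$$

By Lemma D.1(i), $\int\sum_j\bar a_j\,d\pi_k^q\le4\sum_jP_{kj}(q)=4$. Hence $\mathbb E\Delta_k\le C/\sqrt M$.

The $i$th Doob martingale difference of $\Delta_k$ is at most $4(3+\xi_{ik})/M$ in absolute value, and $\xi_{ik}$ is subexponential and independent of the earlier samples. Bernstein's inequality for martingales therefore gives

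$$\|\Delta_k\|_{L^n}\le C\sqrt{n/M},\qquad1\le n\le M.$$

By Minkowski's inequality, the same bound holds for

$$T_k:=C_1\big(\Delta_k+\langle q+\omega,\Delta\rangle\big),$$

where $C_1$ is $16$ times the constant in (8).

*Step 3: localization.* Apply Markov's inequality with $n=\log(2d/\delta)$ and a union bound. With probability at least $1-\delta/2$,

$$\max_kT_k\le C\sqrt{\log(d/\delta)/M}\le\tfrac14.$$

Work on this event. For $\tau\in[0,1]$, let $p^\tau$ be the fit to the mixture that gives weight $\tau$ to the empirical law and $1-\tau$ to the true law. By Proposition 3.3, $p^\tau$ is unique, hence continuous in $\tau$, and $p^0=q$.

Since $\mathbb E\,\kappa(p;Y)=K(p+vq)$, equation (1) reads

$$K(p^\tau)=K(p^\tau+vq)+\tau\,(\hat{\mathbb E}-\mathbb E)\,\kappa(p^\tau;Y).$$

If $p^\tau\in\mathcal B$, then Lemma D.1(iii) gives $|\varepsilon_k|\le16\Delta_k$, and (8) gives $|p_k^\tau/q_k-1|\le T_k\le\frac14$. By continuity the path never leaves $\mathcal B$. Taking $\tau=1$ proves the first claim.

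On the same event, with $r_k=p_k^1/q_k$,

$$\mathrm{KL}=\tfrac12\sum_k(r_k^{-1}-1+\log r_k)\le\sum_kT_k^2.$$

The last sum has $L^n$-norm at most $Cdn/M$ for $2n\le M$. Markov's inequality with $n=\log(2/\delta)$ proves the second claim. ∎

## E Proof of Theorem 3.6

Assume (a). Proposition 3.3(ii) gives (b), and Proposition 3.3(iii) gives (d). Theorem 3.4 and Pinsker's inequality give (c).

Now assume that (a) fails. Nonsingular Gaussian samples contain every frequency almost surely. So Theorem 3.1 with $c=0$ contradicts (b). It also shows that the supremum in (c) has limit inferior at least $\frac12$.

Finally, suppose that (d) holds while (a) fails. For $q\in\Theta_+$ near $s^\circ$, the risk under $\mathcal N(0,vR_q)$ has zero derivative at $q$ in the direction $u^\circ$. Let $q\to s^\circ$ and use Step 1 of Appendix B.1. This gives

$$\mathbb E\,\chi(\sqrt v\,X)=0\qquad\text{for all }v\in[\tfrac12,2],\quad X\sim\mathcal N(0,R_{s^\circ}).$$

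By (6), $\chi$ is radial on $\mathbf 1^\perp$. The laws of $v\|X\|^2$ form a complete gamma scale family, so $\chi\equiv0$ on $\mathbf 1^\perp$. This contradicts Step 3 of Appendix B.1. ∎
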